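# The Price of Calibration in Multi-Task Learning with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much accuracy a multi-task learner must lose when each task has its own unknown noise level. We consider fixed designs, independent Gaussian noise and an arbitrary model of task relatedness. The in-sample error of each task is measured in units of its own noise variance, with a loss that saturates at its sample size. Let $\bar R$ be the largest known-noise minimax risk over noise levels no smaller than the true ones. We prove that, for every model, one estimator has risk at most $(1+\eta)\bar R$ at all noise levels simultaneously, plus $O(\eta^{-5})$ times a logarithmic description length of those levels. If the squared error of a task is instead capped at $\lambda$ times its sample size, the leading factor is $1+\lambda$, and this factor is optimal over the class of all models. For models invariant under rescaling of tasks, including low-rank regression with arbitrary designs, the unknown-noise and known-noise minimax risks agree up to absolute constants and a term proportional to the number of tasks. These estimators are not claimed to be efficient. Computationally, we give a re-weighted method that calibrates a known-noise learner with polynomially many calls. It needs a high-probability guarantee for that learner, an upper bound on the noise and logarithmically many samples per task, and it loses a factor $1+O(\eta)$ at cap $\eta^2$.

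**KEYWORDS:** Multi-Task Learning, Regression, Calibration, Minimax risk.

## 1 INTRODUCTION

Multi-task learning improves prediction by fitting related tasks together. Relatedness may be expressed through shared features, low rank, task clusters, or combinations of these [25]. Most guarantees assume a common noise level. When the levels differ and are known, one can weight each task by its inverse variance. When they are unknown and a task has fewer samples than features, its own data do not separate signal from noise. The weights must then be learned from the joint fit that they are supposed to control.

This is the problem of *calibration*. Liu, Wang and Zhao [16] and Gong et al. [12] addressed it for shared features with the square-root loss. Nie, Hu and Li [18] carried this loss over to low-rank models and optimized their objective by re-weighting. In their experiments, calibration helps most when the noise levels are very unequal. Their analysis concerns descent and stationarity, and leaves open the statistical question behind these methods: can a calibrated learner be as accurate as one that is told the noise levels?

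We answer this question for all models of relatedness at once, under fixed designs and Gaussian noise. The losses and the benchmark are defined in Sect. 2.2. Our contributions are as follows.

- For every model, one estimator attains the known-noise benchmark $\bar R$ with leading constant $1+\eta$ in a saturating loss. The remainder is $O(\eta^{-5})$ times a description length of the noise levels (Theorem 1).
- When errors are capped at level $\lambda$, the worst-case price of calibration over all models is exactly the factor $1+\lambda$, up to that remainder. Without saturation, no constant factor is possible, even at rank one (Theorem 2).
- For scale-invariant models, an explicit estimator with no tuning parameter attains a constant multiple of the known-noise minimax risk plus the number of tasks. There is no condition on the sample sizes or noise levels (Theorem 3).
- A re-weighted method transfers a high-probability guarantee of any known-noise learner to unknown noise, in a capped loss. The guarantee must hold whenever the learner is given upper bounds on the noise levels. Each task needs logarithmically many samples, and a common upper bound on the noise must be known (Theorem 4).

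Sect. 2 formulates the problem, Sect. 3 constructs the estimators, and Sect. 4 analyzes them. Sect. 5 gives consequences for familiar models, and Sect. 6 concludes.

**Notation:** See Table 1. Inequalities between vectors of noise levels are coordinatewise, and $\sigma z$ denotes $(\sigma_i z_i)_i$. The letter $C$ denotes an absolute constant that may change from line to line.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $K$, $n_i$, $N$ | Number of tasks, size of task $i$, and $\sum_i n_i$ |
| $\theta=(\theta_1,\dots,\theta_K)$ | Mean responses, with $\theta_i\in\mathbb R^{n_i}$ |
| $\sigma_i>0$ | Noise level of task $i$ |
| $e_i$ | The error $\lVert\hat\theta_i-\theta_i\rVert$ |
| $\psi(x)$ | The function $x/(1+x)$ |
| $H$, $I$, $\mathrm{KL}$ | Entropy, mutual information, relative entropy |

## 2 RELATED WORK AND PROPOSED CRITERION

### 2.1 Formulation and Related Work

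We observe
$$
y_i=\theta_i+\sigma_i z_i,\qquad z_i\sim\mathcal N(0,I_{n_i}),\qquad i=1,\dots,K, \tag{1}
$$
with independent $z_i$. A *model* is any nonempty set $\Theta\subset\mathbb R^N$ containing $\theta$. In regression, $\theta_i=X_iw_i$ for fixed designs $X_i\in\mathbb R^{n_i\times d}$. For example, the low-rank model of [18] restricts the rank of $W=(w_1,\dots,w_K)$.

A single unknown variance can be handled by the square-root Lasso [3], by model selection [2], or by penalized reduced-rank regression [11]. Verzelen [23] showed that even one unknown variance can greatly increase the unsaturated risk in very high dimension. With task-specific variances, the error bound of [16] is governed by the largest noise level. Work on shared subspaces [5, 6] gives rates under random designs and bounds on the task geometry or on the common noise scale. Other work treats individual heteroskedastic problems, including a common mean [9], a common regression vector [8] and matrix normalization [14]. We know of no earlier comparison between unknown and known task variances that holds for arbitrary models with a sharp constant.

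The closest precursor of our main construction is UNSURE, by Tachella, Davies and Jacques [20]. They normalize the score of a given data density by its expected squared norm, and compute the resulting error when the noise level is fixed but unknown. We use a pointwise version of this normalization. The main difficulty here is that different noise profiles can explain the same data. Their scores must be compared, and the scale at which we compare them must itself be chosen from the data.

### 2.2 Proposed Criterion

When the noise levels are known to equal $s$, the minimax risk is
$$
R(s)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_i\frac{\|\hat\theta_i(\theta+sz)-\theta_i\|^2}{s_i^2}\ \le\ N .
$$
Our benchmark is
$$
\bar R(\sigma)=\sup_{s\ge\sigma}R(s).
$$
We call $\Theta$ *scale-invariant* if it is closed under multiplying each block $\theta_i$ by its own positive number. Low-rank models have this property. For such models $R(s)$ does not depend on $s$, so $\bar R(\sigma)$ is simply the minimax risk $R$ under unit noise.

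For unknown noise we use the losses
$$
L=\sum_i n_i\,\psi\Big(\frac{e_i^2}{n_i\sigma_i^2}\Big),\qquad
L_\lambda=\sum_i\min\Big\{\frac{e_i^2}{\sigma_i^2},\ \lambda n_i\Big\}.
$$
They behave like the usual weighted squared error until the error per observation approaches the noise variance, or $\lambda$ times it. For instance, if all $n_i=n$, then at most $2L/n$ tasks have $e_i^2>n\sigma_i^2$, and the others satisfy $\sum e_i^2/\sigma_i^2\le 2L$. Since $\min\{x,\lambda\}\le(1+\lambda)\psi(x)$,
$$
L_\lambda\le(1+\lambda)L. \tag{2}
$$

The description length of the noise levels is
$$
\Gamma(\sigma)=\sum_i\log\big(2+n_i|\log\sigma_i|\big).
$$
It is at most $2\sum_i\log(2n_i)$ whenever $e^{-n_i}\le\sigma_i\le e^{n_i}$ for all $i$.

## 3 CONSTRUCT THE ESTIMATORS

**A normalized score rule.** Fix $0<\eta\le1/100$ and a finitely supported prior on $(\theta,\sigma)$. Round the noise levels upward:
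$$
s_i=\exp\big(\lceil n_i\log\sigma_i\rceil/n_i\big).
$$
Let $a_i=a_i(y)$ be the largest value such that $\mathbb P(s_i\ge a_i\mid y)\ge\eta$. Add independent noise,
$$
Y_i=y_i+\sqrt u\,a_ig_i,\qquad g_i\sim\mathcal N(0,I_{n_i}),
$$
where $u\in(0,\eta^2]$ will be chosen from the prior. Let $f=(f_1,\dots,f_K)$ be minus the gradient of the log-density of $Y$ given $a$, evaluated at $Y$. The rule is
$$
\hat\theta_i=Y_i-\frac{n_if_i}{\|f_i\|^2}, \tag{3}
$$
with $\hat\theta_i=Y_i$ if $f_i=0$. The minimax theorem will remove the prior.

**A residual tournament.** Put $r_i(\theta)=\|y_i-\theta_i\|^2$ and, with $0/0=0$,
$$
T(\theta,\theta')=\sum_i n_i\,\frac{r_i(\theta)-r_i(\theta')}{r_i(\theta)+r_i(\theta')}. \tag{4}
$$
Over a countable dense subset of $\Theta$, choose $\hat\theta$ to minimize $\sup_{\theta'}T(\theta,\theta')$ to within $1$. Bounded pairwise comparisons of this kind follow the idea of $\rho$-estimation [1].

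**A re-weighted method.** Let $\mathcal A(y,s)$ be a deterministic learner that receives data and nominal noise levels. Suppose that $\sigma_i\le\sigma_{\max}$ for a known $\sigma_{\max}$. Define
$$
s(k)^2=\sigma_{\max}^2(1-\eta)^{k-1},\qquad Y_i(k)=y_i+B_i\big(\eta s(k)^2\big),\qquad k\ge0,
$$
where the $B_i$ are independent standard Brownian motions in $\mathbb R^{n_i}$.

> **Algorithm 1** Re-weighted calibration of a learner
>
> **Input:** The data $y$, the learner $\mathcal A$, $\sigma_{\max}$ and $\eta$.
> **Initialization:** $k_i=0$ for all $i$.
> **repeat**
> 1. Compute $\hat\theta=\mathcal A\big((Y_i(k_i))_i,\ (s(k_i))_i\big)$.
> 2. Let $\nu_i$ be the unit vector along $Y_i(k_i)-\hat\theta_i$, or zero if this vector vanishes.
> 3. Compute $T_i=\langle Y_i(k_i)-Y_i(k_i+1),\nu_i\rangle\big/\big(\eta^2s(k_i)^2\sqrt{n_i}\big)$.
> 4. Increase $k_i$ by one for every $i$ with $T_i\ge(1+2\eta)/s(k_i)$.
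>
> **until** no $k_i$ changes.
> **Output:** $\hat\theta$.

Step 3 is related to Monte Carlo SURE [19]. Brownian noise reduction [24] and the sparse vector argument [10], which allows its repeated use, come from differential privacy.

## 4 THEORETICAL ANALYSIS

We begin with two known results and three lemmas of our own.

**Lemma 1.** *Let $P,Q$ be distributions on $\mathbb R^N$ with finite second moments.*

*(a) (Verdú [22].) If $p_u,q_u$ are the densities of $P*\mathcal N(0,uI)$ and $Q*\mathcal N(0,uI)$, then*
$$
\int_0^\infty\mathbb E_{p_u}\|\nabla\log p_u-\nabla\log q_u\|^2\,du\le2\,\mathrm{KL}(P\|Q).
$$

*(b) (Talagrand [21].) There is a coupling of $\zeta\sim P$ and $z\sim\mathcal N(0,I)$ with $\mathbb E\|\zeta-z\|^2\le2\,\mathrm{KL}(P\|\mathcal N(0,I))$.*

A posterior mean can be very sensitive to its input. The next lemma replaces it by a Lipschitz estimator, at the cost of slightly inflating the noise. It uses Minty's parametrization of a monotone map [17].

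**Lemma 2.** *Fix a finitely supported prior on $\mathbb R^N$ and $\eta>0$. Let $m$ be its posterior mean under noise $\mathcal N(0,(1+\eta)^2I)$. There is a $(1+1/\eta)$-Lipschitz map $A$ such that, for all $\theta,z\in\mathbb R^N$,*
$$
\|A(\theta+z)-\theta\|\le\|m(\theta+(1+\eta)z)-\theta\|.
$$

*Proof.* The Jacobian of $m$ is a positive multiple of the posterior covariance. Thus $m$ is the gradient of a smooth convex function, and $x\mapsto x+\eta m(x)$ is a bijection. Define
$$
A(y)=m(x),\qquad\text{where }x+\eta m(x)=(1+\eta)y.
$$
Monotonicity of $m$ gives
$$
(1+\eta)\langle y-y',A(y)-A(y')\rangle\ge\eta\|A(y)-A(y')\|^2,
$$
which proves the Lipschitz bound.

Now take $y=\theta+z$ and $x_0=\theta+(1+\eta)z$. Since $x_0+\eta\theta=(1+\eta)y$, we have $x-x_0=-\eta(A(y)-\theta)$. Monotonicity therefore gives $\langle A(y)-m(x_0),A(y)-\theta\rangle\le0$, that is,
$$
\|A(y)-\theta\|^2\le\langle m(x_0)-\theta,\ A(y)-\theta\rangle .
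$$
The Cauchy–Schwarz inequality finishes the proof. □

The normalization in (3) is an inversion in a sphere. It converts squared error into the loss $L$.

**Lemma 3.** *Let $\zeta\in\mathbb R^n$ be random, with $v=\mathbb E\zeta$, $V=\mathbb E\|\zeta-v\|^2$ and $0<q=\mathbb E\|\zeta\|^2<\infty$. Let $p\in\mathbb R^n$ and $\delta\ge0$ satisfy*
$$
\|p-v\|\le5\delta,\qquad|\sqrt q-\sqrt n|\le\delta .
$$
*Put $p^*=np/\|p\|^2$, with $p^*=0$ if $p=0$. Then, for $0<\eta\le1/100$,*
$$
n\,\psi\big(\mathbb E\|\zeta-p^*\|^2/n\big)\le(1+C\eta)V+C\delta^2/\eta^2 .
$$

*Proof.* The left side is at most $n$. This settles the case $\delta>\eta\sqrt n$. It also settles $p=0$, because then $\sqrt n\le\sqrt V+6\delta$.

Otherwise, put $\bar\zeta=\sqrt{n/q}\,\zeta$, $\bar v=\mathbb E\bar\zeta$, $\bar V=n-\|\bar v\|^2$ and $b=\|p-\bar v\|$. The $L^2$ distance between $\zeta$ and $\bar\zeta$ is at most $\delta$. Hence $b\le6\delta$ and $\sqrt{\bar V}\le\sqrt V+\delta$. Expanding squares gives
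$$
\mathbb E\|\bar\zeta-p^*\|^2=\frac{n(\bar V+b^2)}{\|p\|^2}.
$$
Also $\|p\|^2+\bar V\ge n-2b\sqrt n\ge(1-12\eta)n$. Therefore
$$
n\,\psi\big(\mathbb E\|\bar\zeta-p^*\|^2/n\big)=\frac{n(\bar V+b^2)}{\|p\|^2+\bar V+b^2}\le\frac{\bar V+b^2}{1-12\eta}.
$$
The map $x\mapsto\sqrt{n\psi(x^2/n)}$ is increasing and 1-Lipschitz on $[0,\infty)$. So the square root of the left side in the lemma is at most $(\sqrt V+7\delta)/\sqrt{1-12\eta}+\delta$. Square this and use $(x+x')^2\le(1+\eta)x^2+(1+1/\eta)x'^2$. □

**Lemma 4.** *For every finitely supported prior on $\Theta\times(0,\infty)^K$ and every $0<\eta\le1/100$, there is $u\in(0,\eta^2]$ such that the rule (3) satisfies*
$$
\mathbb E L\le(1+C\eta)\,\mathbb E\bar R(\sigma)+C\eta^{-5}\,\mathbb E\Gamma(\sigma).
$$

*Proof.* Put $D=K+H(s)+H(a)$.

**Step 1: Information bounds.** Write $s_i=e^{k_i/n_i}$ and $a_i=e^{k_i^*/n_i}$, with integers $k_i,k_i^*$. The function $c(k)=2\log(2+2|k|)$ satisfies $\sum_{k\in\mathbb Z}e^{-c(k)}\le1$. Hence
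$$
H(s)\le\sum_i\mathbb E\,c(k_i)\le4\,\mathbb E\Gamma(\sigma).
$$
Given $y$, each of the events $k_i\ge k_i^*$ and $k_i\le k_i^*$ has probability at least $\eta$. One of them implies $|k_i|\ge|k_i^*|$, so $c(k_i^*)\le\mathbb E[c(k_i)\mid y]/\eta$. This bounds $H(a)$ in the same way and gives
$$
D\le C\eta^{-1}\,\mathbb E\Gamma(\sigma). \tag{5}
$$

Since $\sigma_i\le s_i\le e^{1/n_i}\sigma_i$, the relative entropy of $\mathcal N(\theta_i,\sigma_i^2I)$ from $\mathcal N(\theta_i,s_i^2I)$ is at most $1$. Write $\mathcal N(\theta,s^2)$ for the product of the latter distributions. Convexity and the chain rule give
$$
\mathbb E\,\mathrm{KL}\big(P_{y\mid\theta,s,a}\,\|\,\mathcal N(\theta,s^2)\big)\le K+I(y;a\mid\theta,s)\le K+H(a), \tag{6}
$$
$$
\mathbb E\,\mathrm{KL}\big(P_{y\mid s,a}\,\|\,P_{y\mid a}\big)=I(y;s\mid a)\le H(s). \tag{7}
$$

Finally, $x\psi'(x)\le1/4$. Replacing $\sigma$ by $s$ in $L$ therefore changes it by at most $K/2$, and we make this replacement.

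**Step 2: One score serves all noise profiles.** Let $\mathcal G$ be generated by $(Y,s,a)$, and define
$$
\tau_i^2=s_i^2+ua_i^2,\qquad\zeta_i=\frac{Y_i-\theta_i}{\tau_i},\qquad v_i=\mathbb E[\zeta_i\mid\mathcal G],
$$
$$
q_i=\mathbb E[\|\zeta_i\|^2\mid\mathcal G],\qquad V_i=q_i-\|v_i\|^2 .
$$
Let $F$ and $F'$ be minus the scores of $Y$ given $(\theta,s,a)$ and given $(s,a)$, respectively. Differentiating the finite mixture shows that $F'=\mathbb E[F\mid\mathcal G]$.

Apply Lemma 1(a) to the pairs of distributions in (6) and (7), in the coordinates $y_i/a_i$. This yields
$$
\int_0^\infty\mathbb E\sum_ia_i^2\|F_i-\zeta_i/\tau_i\|^2\,du\le2(K+H(a)),
$$
$$
\int_0^\infty\mathbb E\sum_ia_i^2\|F'_i-f_i\|^2\,du\le2H(s).
$$
Apply conditional Jensen to the first bound and combine it with the second. We obtain
$$
\int_0^\infty\mathbb E\sum_ia_i^2\|v_i/\tau_i-f_i\|^2\,du\le4D.
$$
Fix $u\in(0,\eta^2]$ at which the integrand is at most $4D/\eta^2$.

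**Step 3: The posterior variance remains small.** Adding the same Gaussian noise to both distributions cannot increase (6). Apply Lemma 1(b) conditionally on $(\theta,s,a)$. It gives a standard Gaussian vector $z'$, independent of $(\theta,s,a)$, with
$$
\mathbb E\|\zeta-z'\|^2\le2D .
$$

For each value of $(s,a)$, apply Lemma 2 to the conditional prior of $(\theta_i/\tau_i)_i$. The Bayes risk of $m$ is at most $(1+\eta)^2R((1+\eta)\tau)$. Since $(1+\eta)\tau\ge\sigma$, we have $R((1+\eta)\tau)\le\bar R(\sigma)$.

The estimator $A((Y_i/\tau_i)_i)$ is $\mathcal G$-measurable, so its mean squared error is at least $\mathbb E\sum_iV_i$. Its Lipschitz property gives
$$
\Big(\mathbb E\sum_iV_i\Big)^{1/2}\le(1+\eta)\big(\mathbb E\bar R(\sigma)\big)^{1/2}+(1+1/\eta)\sqrt{2D}.
$$
Thus
$$
\mathbb E\sum_iV_i\le(1+C\eta)\,\mathbb E\bar R(\sigma)+C\eta^{-3}D. \tag{8}
$$

Define
$$
\delta_i^2=a_i^2\|v_i/\tau_i-f_i\|^2+(\sqrt{q_i}-\sqrt{n_i})^2 .
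$$
By Minkowski's inequality, $(\sqrt{q_i}-\sqrt{n_i})^2\le\mathbb E[(\|\zeta_i\|-\sqrt{n_i})^2\mid\mathcal G]$. Moreover, $\mathbb E(\|z_i'\|-\sqrt{n_i})^2\le2$. The coupling and Step 2 now give
$$
\mathbb E\sum_i\delta_i^2\le C\eta^{-2}D. \tag{9}
$$

**Step 4: The loss of one task.** Fix a task and drop its index. Put $J=a\|f\|/\sqrt n$. We will use
$$
\big|\,a\|v\|/\tau-J\sqrt n\,\big|\le\delta,\qquad\|v\|\le\sqrt q\le\sqrt n+\delta. \tag{10}
$$
Let $\mathcal F$ be generated by the full vectors $Y$ and $(a_i)_i$, so that $J$ is $\mathcal F$-measurable. These vectors depend only on $y$ and independent randomness. The definition of $a$ therefore implies
$$
\mathbb P(s\ge a\mid\mathcal F)\ge\eta,\qquad\mathbb P(s>a\mid\mathcal F)\le\eta. \tag{11}
$$
We distinguish three cases.

*Case 1: $\sqrt\eta\,a\le s\le4a$.* Here $\tau^2\le(1+\eta)s^2$ and $\tau\le5a$. With $p=\tau f$, we have $\|p-v\|\le5\delta$ and $\hat\theta-\theta=\tau(\zeta-p^*)$. The function $\psi$ is concave and satisfies $\psi((1+\eta)x)\le(1+\eta)\psi(x)$. By Lemma 3, the expected loss given $\mathcal G$ is at most
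$$
(1+C\eta)V+C\delta^2/\eta^2 .
$$

*Case 2: $s<\sqrt\eta\,a$.* We bound the loss by $n$. Suppose first that $J\le2$. Since $\tau^2\le2\eta a^2$, (10) gives $\|v\|^2\le16\eta n+4\eta\delta^2$. Substitute this into
$$
n\le(1+\eta)(V+\|v\|^2)+(1+1/\eta)\delta^2
$$
to obtain $n\le(1+C\eta)V+C\delta^2/\eta$.

It remains to account for $J>2$. On the event $\{J>2,\ s\ge a\}$, (10) gives $2\sqrt n<\sqrt n+2\delta$, so $n<4\delta^2$. By (11),
$$
n\,\mathbb P(J>2)\le\eta^{-1}n\,\mathbb P(J>2,\ s\ge a)\le4\eta^{-1}\mathbb E\delta^2 .
$$

*Case 3: $s>4a$.* Again we bound the loss by $n$. Now (10) gives $J\sqrt n\le\sqrt n/4+5\delta/4$. If $J>1/2$, it follows that $n\le25\delta^2$. For the remaining event, (11) gives
$$
\mathbb P(J\le\tfrac12,\ s>a)\le\frac{\eta}{1-\eta}\,\mathbb P(J\le\tfrac12,\ s\le a).
$$
On the event on the right, $\tau\le1.01a$, and hence
$$
\sqrt n\le\sqrt V+\|v\|+\delta\le\sqrt V+1.01(\sqrt n/2+\delta)+\delta .
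$$
Thus $n\le C(V+\delta^2)$ there. Altogether, Case 3 contributes at most $C\eta\,\mathbb EV+C\,\mathbb E\delta^2$.

The two terms $(1+C\eta)V$ in Cases 1 and 2 arise on disjoint events. Summing over cases and tasks therefore gives
$$
\mathbb EL\le\frac K2+(1+C\eta)\,\mathbb E\sum_iV_i+C\eta^{-2}\,\mathbb E\sum_i\delta_i^2 .
$$
Substitute (8), (9) and (5). □

**Theorem 1.** *In model (1), for every nonempty $\Theta\subset\mathbb R^N$ and every $\eta\in(0,1]$, there is a randomized estimator that does not depend on $\sigma$ and satisfies*
$$
\mathbb EL\le(1+\eta)\bar R(\sigma)+C\eta^{-5}\Gamma(\sigma)\qquad\text{for all }\theta\in\Theta,\ \sigma\in(0,\infty)^K. \tag{12}
$$
*For every $\lambda>0$, the same estimator has $\mathbb EL_\lambda$ at most $1+\lambda$ times the right side.*

*Proof.* Add a point at infinity to each action space $\mathbb R^{n_i}$, with loss $n_i$. The action space is now compact and metrizable, and the loss is bounded and continuous. All distributions (1) have Lebesgue densities. Hence the randomized rules form a convex set that is compact in the weak topology, and the risk at each parameter is continuous and affine on it [15].

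Take a finite set of parameters $(\theta,\sigma)$. Apply Lemma 4 with $\eta$ divided by a large absolute constant. For every prior on this finite set, some rule satisfies (12) on average. By the minimax theorem, some rule satisfies (12) at every point of the set.

The rules that satisfy (12) at a given parameter thus form closed sets with the finite intersection property. Compactness gives one rule that works for all parameters. Replacing an infinite action by zero does not increase the loss. The last assertion follows from (2). □

We next show that the leading factor cannot be improved.

**Theorem 2.** *Fix $\lambda>0$ and $K\ge2$, and let every $n_i=n$. Let $\Theta$ consist of the vectors with at most one nonzero block, whose squared norm is at most $\lambda n+n^{2/3}$. Let $\sigma^{(j)}$ equal $1$ in coordinate $j$ and $\sqrt{1+\lambda}$ elsewhere. As $n\to\infty$,*
$$
\bar R(\sigma^{(j)})\le\frac{\lambda n}{1+\lambda}+o(n),\qquad\Gamma(\sigma^{(j)})=o(n),
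$$
*whereas every estimator that is not told $j$ satisfies*
$$
\max_j\ \sup_{\theta\in\Theta}\ \mathbb E_{\theta,\sigma^{(j)}}L_\lambda\ge\lambda n\Big(1-\frac{1+\lambda}{K-1}\Big)-o(n). \tag{13}
$$

*Proof.* With known level $s_i\ge1$, the James–Stein estimator has weighted risk at most $2+n\psi(\|\theta_i\|^2/(ns_i^2))$ on block $i$, for $n\ge3$ [13]. Summing over blocks proves the bound on $\bar R$. The bound on $\Gamma$ is immediate.

For (13), draw $j$ uniformly and $\theta_j\sim\mathcal N(0,\lambda I)$. Set the other blocks to zero and use the noise profile $\sigma^{(j)}$. Then $y\sim\mathcal N(0,(1+\lambda)I)$ is independent of $j$.

Put $c=\sqrt{\lambda n}$ and $b_i=\min\{\|\hat\theta_i\|,c\}$. The loss on a block $i\ne j$ is at least $b_i^2/(1+\lambda)$. The function $x\mapsto\min\{\|x\|,c\}$ is subadditive, so the loss on block $j$ is at least $\min\{\|\theta_j\|^2,c^2\}-2cb_j$. Since the $b_i$ are independent of $j$,
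$$
\mathbb EL_\lambda\ge\mathbb E\min\{\|\theta_j\|^2,c^2\}+\mathbb E\sum_i\Big[\frac{(K-1)b_i^2}{K(1+\lambda)}-\frac{2cb_i}{K}\Big].
$$
The first term is $c^2-o(n)$. Each bracket is at least $-c^2(1+\lambda)/(K(K-1))$. Finally, $\theta\notin\Theta$ has probability $o(1)$ and $L_\lambda\le K\lambda n$, so this event contributes only $o(n)$. □

Letting $K$ grow after $n$ shows that no factor below $1+\lambda$ holds for all models with a remainder $O(\Gamma)$. By (2), the leading constant $1$ in (12) is optimal as well.

This example lies inside the rank-one model with $X_i=I$, whose known-noise risk is $O(n+K)$. For $K\ge5$, taking $\lambda=(K-3)/2$ in (13) shows that its unsaturated risk under unknown noise is at least $(K-3)n/4-o(n)$. This is the order obtained by fitting the tasks separately. Some saturation of the loss is therefore necessary.

### 4.1 Scale-invariant models

For these models, the logarithms in the remainder can be removed at the cost of a constant factor.

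**Theorem 3.** *Let $\Theta$ be scale-invariant, with known-noise minimax risk $R$. In model (1),*
$$
\frac{R-4K}{17}\ \le\ \inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \sigma>0}\mathbb EL\ \le\ C(R+K),
$$
*and the tournament (4) attains the upper bound.*

*Proof.* For the lower bound, take $\sigma_i=1$ and project any estimate $\hat\theta_i$ onto the ball of radius $2\sqrt{n_i}$ around $y_i$. If $\|z_i\|^2\le4n_i$, the new squared error is at most $\min\{e_i^2,16n_i\}\le17n_i\psi(e_i^2/n_i)$. Otherwise it is at most
$$
4\|z_i\|^2\le\frac{16(\|z_i\|^2-n_i)^2}{9n_i},
$$
and the last expression has expectation below $4$. Hence $R\le17\sup_\theta\mathbb EL+4K$.

For the upper bound, rescaling the tasks lets us assume $\sigma_i=1$. Denote the truth by $\theta^*$. For $\theta\in\Theta$, write $\Delta=\theta-\theta^*$ and let $L(\theta)$ be its loss. Call task $i$ *regular* if $n_i/4\le\|z_i\|^2\le4n_i$. The $i$-th term of $T(\theta,\theta^*)$ has the following lower bounds.

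- For an irregular task, it is at least $-n_i$.
- For a regular task with $\|\Delta_i\|>6\sqrt{n_i}$, it is at least $3n_i/5$.
- For any other task, its denominator lies in $[n_i/4,68n_i]$, so it is at least $\|\Delta_i\|^2/68-8|\langle z_i,\Delta_i\rangle|$.

For $\epsilon\in\{0,\pm1\}^K$, put $U_\epsilon=\{(\epsilon_i\Delta_i)_i:\theta\in\Theta\}$. The three bounds give $T(\theta,\theta^*)\ge L(\theta)/136-Z$ for all $\theta\in\Theta$, where
$$
Z=2\sum_{i\text{ irregular}}n_i+\max_\epsilon\ \sup_{v\in U_\epsilon}\Big(8\langle z,v\rangle-\frac{\|v\|^2}{136}\Big).
$$
By antisymmetry, $\sup_{\theta'}T(\theta^*,\theta')\le Z$. Almost surely every $r_i(\theta^*)$ is positive, and then $T(\theta,\theta')$ is continuous at $\theta=\theta^*$ uniformly in $\theta'$. So the restriction to a dense subset is harmless, and
$$
L(\hat\theta)/136-Z\le T(\hat\theta,\theta^*)\le Z+1 .
$$
It remains to show that $\mathbb EZ\le C(R+K)$. Chebyshev's inequality bounds the expectation of the first term of $Z$ by $CK$.

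Consider $M\ge2$ points of $\Theta$ whose largest mutual distance is at most five times the smallest. Rescale them so that the smallest distance is $5\sqrt{R+1}$. An estimator with risk at most $R+1$ identifies the true point with probability at least $21/25$. Fano's inequality then gives $\log M\le C(R+1)$.

Each $U_\epsilon$ is isometric to a subset of the closure of $\Theta$, because blocks can be scaled toward zero. Hence each ball in $U_\epsilon$ can be covered by $e^{C(R+1)}$ balls of half its radius. Dudley's entropy bound yields
$$
\mathbb E\sup_{v\in U_\epsilon,\ \|v\|\le\rho}\langle z,v\rangle\le C\rho\sqrt{R+1}\qquad(\rho>0).
$$

Fix $t\ge0$ and put $\rho_j=2^j\sqrt{R+1+t}$. By Gaussian concentration, with probability at least $1-e^{-t}$, the supremum at radius $\rho_j$ is at most $C2^j\sqrt{j+1}\,(R+1+t)$ for all $j\ge0$. On the shell $\rho_{j-1}<\|v\|\le\rho_j$, the subtracted quadratic term in $Z$ is at least $4^{j-1}(R+1+t)/136$. The supremum over $U_\epsilon$ in $Z$ is therefore at most $C(R+1+t)$. Take a union bound over the $3^K$ choices of $\epsilon$ and integrate in $t$. □

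### 4.2 Extension to a general algorithm

The next result needs no model. Its hypothesis concerns only the behaviour of the learner at the true $\theta$.

**Theorem 4.** *In model (1), let $0<\eta\le1/26$, $0<\delta<1/2$ and $\max_i\sigma_i\le\sigma_{\max}$. Put*
$$
m=1+\Big\lfloor2\eta^{-1}\log\frac{\sigma_{\max}}{\min_i\sigma_i}\Big\rfloor,
$$
*and suppose that $n_i\ge16\eta^{-4}\log(2Km/\delta)$ for all $i$. Suppose also that, for all vectors $\tau,s$ with $\sigma\le\tau\le s$,*
$$
\mathbb P\Big(\sum_i\frac{\|\mathcal A_i(\theta+\tau z,s)-\theta_i\|^2}{s_i^2}>R_{\mathcal A}\Big)\le\delta m^{-K}. \tag{14}
$$
*Then, with probability at least $1-2\delta$, Algorithm 1 stops after at most $Km$ calls and its output satisfies*
$$
L_{\eta^2}\le(1+26\eta)R_{\mathcal A}.
$$

*Proof.* For task $i$ at level $k$, abbreviate $n=n_i$ and $s=s(k)$, and put
$$
\tau^2=\sigma_i^2+\eta s^2,\qquad\zeta=\frac{Y_i(k)-\theta_i}{\tau}.
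$$
Call the level *valid* if $\tau\le s$. Level $0$ is valid, and every valid level is less than $m$. Each fixed vector of valid levels gives the learner an input covered by (14). So, with probability at least $1-\delta$, its weighted error is at most $R_{\mathcal A}$ at all such vectors.

We first control the tests. The Gaussian vector
$$
E_{ik}=Y_i(k)-Y_i(k+1)-\frac{\eta^2s^2}{\tau}\,\zeta
$$
has covariance at most $\eta^2s^2I$. It is uncorrelated with $Y_i(0),\dots,Y_i(k)$ and with the other tasks, and hence independent of them.

Consider the modified run in which task $i$ is frozen once it reaches level $k$. This run depends only on the variables just listed, so its directions $\nu_i$ are independent of $E_{ik}$. It agrees with the actual run at every call in which $k_i\le k$.

Put $x^2=4\log(2Km/\delta)$. Take a union bound over $i$, over $k<m$, and over the first $Km$ calls of each modified run. With probability at least $1-\delta$, every test made at a level below $m$ during the first $Km$ actual calls satisfies
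$$
|\langle E_{ik},\nu_i\rangle|\le x\eta s,\qquad\big|\|\zeta\|-\sqrt n\big|\le x+1 .
$$
The assumption on $n$ then gives
$$
\Big|T_i-\frac{\langle\zeta,\nu_i\rangle}{\tau\sqrt n}\Big|\le\frac{\eta}{2s},\qquad\Big|\frac{\|\zeta\|}{\sqrt n}-1\Big|\le\eta^2. \tag{15}
$$

Since $\tau\ge\sqrt\eta\,s$, (15) implies $T_i\le1/\tau+\eta/s$. A task that advances therefore has $\tau\le s/(1+\eta)$. It follows that
$$
\sigma_i^2\le\big((1+\eta)^{-2}-\eta\big)s^2\le(1-\eta)^2s^2,
$$
which says that its next level is valid. By induction, all levels reached are valid. Every call except the last advances a task, so there are at most $K(m-1)+1$ calls.

Now consider a task at the last call. If $e_i^2>\eta^2ns^2$, its capped loss is at most $e_i^2/s^2$.

Otherwise, the residual is $\tau\zeta-(\hat\theta_i-\theta_i)$, and $e_i^2\le2\eta\|\tau\zeta\|^2$. The cosine of the angle between the residual and $\zeta$ is therefore at least $1-2\eta$. The task did not advance, so (15) gives
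$$
\frac{1-3\eta}{\tau}-\frac{\eta}{2s}\le T_i<\frac{1+2\eta}{s}.
$$
Hence $\tau\ge(1-6\eta)s$ and $\sigma_i^2\ge(1-13\eta)s^2$. In this case $e_i^2/\sigma_i^2\le(1+26\eta)e_i^2/s^2$. Summing over tasks completes the proof. □

## 5 CONSEQUENCES

### 5.1 Low-rank and other models

Consider the model of [18], with $\theta_i=X_iw_i$ and $\operatorname{rank}W\le r$. It is scale-invariant for arbitrary designs. Suppose every $X_i$ has rank at least $r\ge1$. A generic $U\in\mathbb R^{d\times r}$ makes every $X_iU$ of rank $r$. The model then contains a linear subspace of dimension $rK$, so $R\ge rK$.

Theorem 3 now gives $\mathbb EL\le CR$ at all noise levels. If $n_i\le n$, $|\log\sigma_i|\le n$ and $r/\log(2n)\to\infty$, then $\Gamma=o(R)$ and Theorem 1 gives
$$
\mathbb EL\le(1+o(1))R .
$$
Neither statement assumes task diversity, incoherence or a singular value gap, and both allow $n_i<d$.

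Theorems 1 and 3 also cover shared supports, low rank with a bounded number of outlier tasks [7], and shared nonlinear representations with unconstrained linear heads. All of these models are scale-invariant.

Task clustering is not scale-invariant, but Theorem 1 still applies. With $k$ distinct coefficient vectors, the whitened model is a union of at most $k^K$ subspaces of dimension at most $kd$, whatever the noise levels. Gaussian model selection [4] therefore gives $\bar R\le C(kd+K\log k)$.

### 5.2 Computational Complexity

Under the conditions of Theorem 4, Algorithm 1 makes at most $Km$ calls to the learner. It uses $O(N)$ further operations per call, since the Brownian motions can be sampled as needed by Gaussian bridges. It does not need to know $m$ or $R_{\mathcal A}$. For fixed $\eta$, its guarantee also bounds $L$, because $L\le\eta^{-2}L_{\eta^2}$.

For weighted least squares with a convex penalty that does not depend on the responses, a bound in expectation is enough. The fitted values are then a 1-Lipschitz function of the whitened data. If the expected weighted error is at most $R_0$ for all $\sigma\le\tau\le s$, Gaussian concentration gives (14) with
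$$
R_{\mathcal A}=\Big(\sqrt{R_0}+\sqrt{2K\log m+2\log(1/\delta)}\Big)^2 .
$$
Thus such a risk bound, for example for a trace-norm or group-Lasso learner, yields a calibrated method. Its leading constant in $L_{\eta^2}$ is within $1+O(\eta)$ of the original whenever $R_0$ dominates $K\log m+\log(1/\delta)$.

## 6 CONCLUSION

This paper determines the worst-case leading price of unknown task noise levels under fixed designs and Gaussian noise. Relative to the benchmark $\bar R$, the price is $1$ in the loss $L$ and $1+\lambda$ in the capped loss $L_\lambda$, up to a remainder proportional to the description length of the levels. For scale-invariant models the remainder reduces to $O(K)$ at the cost of a constant factor. A re-weighted method transfers the guarantees of existing learners under the conditions of Theorem 4. These results concern new estimators and say nothing about the risk of the particular objective in [18]. We do not know the optimal remainder in Theorem 1, or whether the exact factor $1+\lambda$ can be attained by an efficient reduction. Non-Gaussian noise and out-of-sample error are also left open.

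## REFERENCES

[1] Y. Baraud, L. Birgé, and M. Sart. 2017. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

[2] Y. Baraud, C. Giraud, and S. Huet. 2009. Gaussian model selection with an unknown variance. *Annals of Statistics* 37.

[3] A. Belloni, V. Chernozhukov, and L. Wang. 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

[4] L. Birgé and P. Massart. 2001. Gaussian model selection. *Journal of the European Mathematical Society* 3.

[5] E. Boursier, M. Konobeev, and N. Flammarion. 2022. Trace norm regularization for multi-task learning with scarce data. In *COLT*.

[6] T. Cai, A. Chakraborty, and S. Kpotufe. 2026. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[7] J. Chen, J. Zhou, and J. Ye. 2011. Integrating low-rank and group-sparse structures for robust multi-task learning. In *KDD*.

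[8] S. Compton and T. Schramm. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[9] S. Compton and G. Valiant. 2024. Near-optimal mean estimation with unknown, heteroskedastic variances. In *STOC*.

[10] C. Dwork and A. Roth. 2014. *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

[11] C. Giraud. 2011. Low rank multivariate regression. *Electronic Journal of Statistics* 5.

[12] P. Gong, J. Zhou, W. Fan, and J. Ye. 2014. Efficient multi-task feature learning with calibration. In *KDD*.

[13] I. M. Johnstone. 2019. *Gaussian Estimation: Sequence and Wavelet Models*. Book manuscript, Chapter 2.

[14] B. Landa, F. Strino, F. Parisi, R. Li, and Y. Kluger. 2026. Blind noise equalization for large data matrices under general variance profiles. arXiv:2611.08784.

[15] L. Le Cam. 1986. *Asymptotic Methods in Statistical Decision Theory*. Springer.

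[16] H. Liu, L. Wang, and T. Zhao. 2014. Multivariate regression with calibration. In *NIPS*.

[17] G. J. Minty. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29.

[18] F. Nie, Z. Hu, and X. Li. 2018. Calibrated multi-task learning. In *KDD*.

[19] S. Ramani, T. Blu, and M. Unser. 2008. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Transactions on Image Processing* 17.

[20] J. Tachella, M. Davies, and L. Jacques. 2025. UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. In *ICLR*.

[21] M. Talagrand. 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

[22] S. Verdú. 2010. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory* 56.

[23] N. Verzelen. 2012. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics* 6.

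[24] J. Whitehouse, A. Ramdas, Z. S. Wu, and R. Rogers. 2022. Brownian noise reduction: maximizing privacy subject to accuracy constraints. In *NeurIPS*.

[25] Y. Zhang and Q. Yang. 2017. A survey on multi-task learning. arXiv:1707.08114.
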